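# Splitting the Domain: Uniform Convergence and the Structure of Distribution-Free Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of outcome indistinguishability depends jointly on a predictor class $\mathcal P$ and a distinguisher class $\mathcal D$. Hu, Peale and Reingold (ALT 2022) observed that it can be finite when both classes are arbitrarily complex, because $\mathcal P$ may be simple on one part of the domain and $\mathcal D$ on the rest. We ask whether this is the only way for the two classes to cooperate.

In the distribution-free setting the answer is yes. If the classes have mutual fat-shattering dimension at most $m\ge1$ at scale $\gamma$, then for every distribution and sample size $n$ there is a set $A$ such that $\mathcal P$ satisfies uniform convergence on $A$, and $\mathcal D$ off $A$, with error $O(\gamma+(m/n)^{1/3})$. The cube root is optimal. For $r$ classes the optimal error is $\Theta_r(\gamma+(m/n)^{1/(r+1)})$, so the optimal uniform convergence theorem for a single class is the case $r=1$.

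The set $A$ can be learned from unlabeled data. Consequently, every learnable pair is learned by least squares on $A$ and multiaccuracy boosting off $A$. In the distribution-specific setting the answer to our question is no.

## 1 Introduction

Suppose that a hospital fits a risk predictor, and auditors compare its predictions with actual outcomes on various groups of patients. There are two familiar reasons why the hospital might pass these audits with little data. The true risks may come from a simple family, in which case they can be learned. Or the audits may come from a simple family, in which case one can adjust a predictor until it passes them, without ever learning the true risks. The first reason could also apply to some patients and the second to the others. This paper asks whether there are any further reasons.

We study the question for *outcome indistinguishability* (OI), introduced by Dwork et al. (2021). A learner sees individuals $x\sim\mu$ with binary outcomes of mean $p^*(x)$, where $p^*$ belongs to a known class $\mathcal P$. It must find a predictor $p$ such that $p-p^*$ has small correlation with every function in a distinguisher class $\mathcal D$.

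### 1.1 How Two Classes Can Cooperate

Hu, Peale and Reingold (2022) showed that distribution-free OI has finite sample complexity when either class has finite fat-shattering dimension at all scales. They also showed that this condition is unnecessary (their Section 1.1 and Remark 16). If the predictors vanish on a set $A$ and the distinguishers vanish off $A$, then no data are needed, however rich the classes are elsewhere.

Hu and Peale (2023) then characterized learnability by the *mutual fat-shattering dimension*, the size of the largest set shattered by both classes. They used an example of the same kind to show that empirical risk minimization fails, and built their learners from partial concept classes instead.

We ask whether every learnable pair has the structure of this example:

> *If $(\mathcal P,\mathcal D)$ is learnable, does the domain split into a part where $\mathcal P$ satisfies uniform convergence and a part where $\mathcal D$ does?*

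There is a classical special case. If the classes are linear subspaces of $\mathbb F_2^X$ with $X$ finite, their shattered sets form two matroids. The matroid intersection theorem (Edmonds, 1970) then gives a split whose two VC dimensions add up to the mutual dimension. In general, however, the shattered sets can form any downward-closed family, and no split works for all distributions at once (Remark 12). We therefore let the split depend on the distribution and the sample size. It must be fixed before the sample is drawn.

### 1.2 Shattered Subsets of Random Samples

Consider binary classes of mutual dimension $m$ on $k$ points. Repeatedly remove a set of size $\lceil\sqrt{mk}\rceil$ shattered by $\mathcal P$. At most $\sqrt{k/m}$ sets are removed, and $\mathcal D$ shatters at most $m$ points in each. So $\mathcal D$ has dimension at most $\sqrt{mk}$ on the removed points, and the same holds for $\mathcal P$ on the rest. Applied to the sample, this suggests the rate $(m/n)^{1/4}$. That rate is not optimal, and the split depends on the sample.

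To remove the dependence, we use the minimax theorem. If no fixed split works, each class has a rule for selecting shattered subsets of random samples, and many individuals are often selected by both rules. We run the rules on two samples that overlap in a small part. Their choices on the overlap are then close enough to independent to produce a large commonly shattered set.

To improve the rate to $\varepsilon=(m/n)^{1/3}$, we apply this argument to samples much smaller than $n$. We use two sample sizes, one on each side of $\varepsilon n$. The smaller controls the coarse scales of a chaining argument, and the larger controls the remainder through a leave-one-out prediction rule. Using both is what avoids logarithmic factors.

### 1.3 Our Contributions

Our main result (Theorem 5) concerns any $r$ bounded classes with mutual dimension at most $m$ at scale $\gamma$. The domain can be partitioned so that each class has Rademacher complexity
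$$O_r\big(\gamma+(m/n)^{1/(r+1)}\big)$$
on its own part. We give a matching lower bound for all $r$, $m$ and $n\ge m$. For two binary classes, uniform convergence after splitting therefore takes $\Theta(m/\varepsilon^3)$ examples in the worst case, compared with $\Theta(m/\varepsilon^2)$ for one class.

We next show that unlabeled data suffice to find a split that is within a factor of two of the best one, up to a small additive error (Theorem 14). It follows that splitting characterizes distribution-free realizable OI (Theorem 13). Whenever OI is possible, a stronger guarantee is possible too. The learner can name a set on which its predictions are accurate in $\ell_1$, and outside that set it passes the audits even if $p^*\notin\mathcal P$. We do not claim that this learner uses fewer examples than earlier ones.

Finally, we show that the distribution-specific setting has a source of savings that no split explains (Lemma 15).

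### 1.4 Related Work

The closest work is that of Hu and Peale (2023), who introduced the mutual dimensions and also considered more than two classes. Their theorems concern learnability. Ours derive uniform convergence from the same hypothesis, and we know of no earlier quantitative splitting theorem for general classes.

For one class, fat shattering characterizes uniform convergence (Alon et al., 1997). The case $r=1$ of our upper bound is the theorem of Colomboni, Esposito and Paudice (2023). Aiyer et al. (2026) and Alon et al. (2026) determine the optimal constant in the scale for one class, which we do not attempt.

Talagrand (1987) showed that a bounded class failing the Glivenko–Cantelli property under an atomless measure shatters almost all samples from some set of positive measure. Under measurability assumptions, exhausting such sets gives a limiting form of splitting for one fixed measure, with no rate. We do not use that theorem.

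Several of our tools have earlier sources. Our selection rules and their minimax analysis resemble contention resolution schemes (Chekuri, Vondrák and Zenklusen, 2014). Those schemes are combined using monotonicity, which our rules lack. Lemma 6 takes its place, and is an elementary relative of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). Lemma 10 uses the random extraction of Dudley (1978). Bounding packings through prediction goes back to Haussler (1995) and Bartlett and Long (1998). Theorem 14 uses stability from strong convexity (Bousquet and Elisseeff, 2002).

### 1.5 Paper Organization

Section 2 collects definitions and quoted results. Section 3 proves the splitting theorem and its optimality. Section 4 applies it to distribution-free OI, and Section 5 treats the distribution-specific setting.

## 2 Preliminaries

The domain $X$ is arbitrary and all classes are non-empty. To avoid measurability questions, distributions have countable support. We write $[n]=\{1,\dots,n\}$ and $\langle f,g\rangle_\mu=\mathbb E_\mu[fg]$. For a function $\lambda$ and a class $\mathcal F$, we write $\lambda\mathcal F=\{\lambda f:f\in\mathcal F\}$. Norms on $\mathbb R^n$ are normalized: $\|f\|_1=\frac1n\sum_i|f_i|$ and $\|f\|_2^2=\frac1n\sum_if_i^2$.

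### 2.1 Outcome Indistinguishability

We follow Hu, Peale and Reingold (2022). Let $\mathcal P\subseteq[0,1]^X$ and $\mathcal D\subseteq[-1,1]^X$, and define
$$\mathrm{adv}_{\mu,\mathcal D}(p,p^*)=\sup_{d\in\mathcal D}|\langle d,p-p^*\rangle_\mu|.$$
A learner receives independent examples $(x,o)$ with $x\sim\mu$ and $o\sim\mathrm{Ber}(p^*(x))$, and outputs $p\in[0,1]^X$. The sample complexity $\mathsf{SAMP}(\mathcal P,\mathcal D,\varepsilon,\delta)$ is the least number of examples with which one learner achieves advantage at most $\varepsilon$ with probability at least $1-\delta$, for every $\mu$ and every $p^*\in\mathcal P$.

### 2.2 Rademacher Complexity and Splitting

For bounded $F\subseteq\mathbb R^n$, let $\mathsf R(F)=\mathbb E\sup_{f\in F}\frac1n\sum_i\sigma_if_i$, where the $\sigma_i$ are independent uniform signs. For a class on $X$, let $\mathsf R_{\mu,n}(\mathcal F)=\mathbb E_{S\sim\mu^n}\mathsf R(\mathcal F|_S)$. The following facts are the standard symmetrization, contraction and Massart inequalities.

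**Lemma 1.**

1. For $\mathcal F\subseteq[-1,1]^X$, the quantity $R=\mathsf R_{\mu,n}(\mathcal F)$ is nonincreasing in $n$. The expectation of $\sup_f|\frac1n\sum_if(x_i)-\mathbb E_\mu f|$ lies between $(R-n^{-1/2})/2$ and $4R+n^{-1/2}$.
2. Applying a $1$-Lipschitz map to each coordinate does not increase $\mathsf R$. The maps may differ between coordinates.
3. Suppose that $\|f\|_2^2\le\rho$ for all $f\in F$, and that some $M$ members of $F$ form a $t$-covering of $F$ in $\|\cdot\|_1$. Then $\mathsf R(F)\le t+\sqrt{2\rho\ln M/n}$.

**Definition 2.** The *split complexity* of $\mathcal F_1,\dots,\mathcal F_r$ is
$$\mathsf{split}_{\mu,n}(\mathcal F_1,\dots,\mathcal F_r)=\inf\sum_{a=1}^r\mathsf R_{\mu,n}(\mathbf 1_{A_a}\mathcal F_a),$$
where the infimum is over partitions of $X$ into possibly empty sets $A_1,\dots,A_r$.

### 2.3 Fat-Shattering Dimension

A finite set $Y$ is *$\gamma$-shattered* by $\mathcal F$ if there is $c\in\mathbb R^Y$ such that, for each $b\in\{-1,1\}^Y$, some $f\in\mathcal F$ has $b(x)(f(x)-c(x))\ge\gamma$ for all $x\in Y$. The *mutual fat-shattering dimension* $\mathsf{fat}_{\mathcal F_1,\dots,\mathcal F_r}(\gamma)$ is the supremum of the sizes of sets that are $\gamma$-shattered by every $\mathcal F_a$. Each class may use its own $c$. For $r=1$ this is the usual fat-shattering dimension.

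For $F\subseteq\mathbb R^n$, let $M(F,t)$ be the largest size of a *$t$-separated* subset, meaning one whose pairwise $\|\cdot\|_1$-distances exceed $t$. A maximal such subset is a $t$-covering, and we call it a *$t$-net*.

We quote two theorems. The first was proved for $\|\cdot\|_2$, which dominates $\|\cdot\|_1$.

**Lemma 3** (Mendelson and Vershynin, 2003). There are absolute constants $C_1\ge2$ and $c_1>0$ such that $\ln M(F,t)\le C_1\,\mathsf{fat}_F(c_1t)\ln(2/t)$ for all $F\subseteq[-1,1]^n$ and $t\in(0,1)$.

**Lemma 4** (Haussler, Littlestone and Warmuth, 1994). Let $H\subseteq\{0,1\}^J$ have VC dimension $v$, with $J$ finite. There is a rule that guesses each coordinate of a vector from its other coordinates, and errs on at most $v$ coordinates of every member of $H$.

## 3 The Splitting Theorem

In this section we determine the worst-case split complexity up to a factor depending only on the number of classes.

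**Theorem 5.** For every $r\ge1$ there is a constant $C(r)$ with the following property. Let $\mathcal F_1,\dots,\mathcal F_r\subseteq[-1,1]^X$ satisfy $\mathsf{fat}_{\mathcal F_1,\dots,\mathcal F_r}(\gamma)\le m$, where $\gamma>0$ and $m$ is a positive integer. Then for every $\mu$ and $n$,
$$\mathsf{split}_{\mu,n}(\mathcal F_1,\dots,\mathcal F_r)\le C(r)\big(\gamma+(m/n)^{1/(r+1)}\big).$$
Conversely, for all $n\ge m\ge1$ there are $\{0,1\}$-valued classes, of mutual dimension $m$ at every scale $\gamma\le1/2$, and a distribution $\mu$ such that
$$\mathsf{split}_{\mu,n}(\mathcal F_1,\dots,\mathcal F_r)\ge\tfrac1{11}(m/n)^{1/(r+1)}.$$

For the upper bound, we first treat special values of the parameters. Given an integer $q$, set
$$\varepsilon=q^{-2},\qquad \ell=\lceil16r\ln(2/\varepsilon)\rceil,\qquad k=m/\varepsilon^r,\qquad n=k/\varepsilon.$$
We assume $q\ge q_0(r)$, where $q_0(r)$ is large enough that $q\ge\ell^3$ and that $\varepsilon$ is below a small absolute constant. Our two sample sizes, and the fractions of them that we allow to be shattered, are
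$$j_0=k/q,\quad\theta_0=1/q\qquad\text{and}\qquad j_1=k\ell,\quad\theta_1=\varepsilon.$$
Note that $\theta_0j_0=\varepsilon^2n\ge1$ and $j_1=\ell\varepsilon n\le n$. In Lemmas 7–10, "shattered" means $\varepsilon$-shattered, and the mutual dimension at scale $\varepsilon$ is at most $m$.

### 3.1 Upper Bound: Choosing the Partition

Let $V_{\mathcal F}(j)$ be the expected size of the largest subset of a sample from $\mu^j$ that is shattered by $\mathcal F$. We will make this quantity small on every part, at both sample sizes. The first lemma says that revealing a small portion of a sample rarely makes a symmetric event much less likely.

**Lemma 6.** Let $g:X^j\to[0,1]$ be symmetric, with mean $u>0$ under $\mu^j$. Let $\omega\ge0$ and $L\ge1$ be integers with $L\omega\le j$, and put $\bar g=\mathbb E[g\mid x_1,\dots,x_\omega]$. Then
$$\Pr[\bar g<u/4]\le8\ln(2/u)/L.$$

*Proof.* Let $E\subseteq X^\omega$ be the event $\bar g<u/4$, and suppose its probability $\beta$ is positive. Take $L$ disjoint blocks of $\omega$ coordinates, and let $Y$ be the fraction of the blocks that lie in $E$. By symmetry,
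$$\mathbb E[gY]=\mathbb E[\bar g\mathbf 1_E]\le\beta u/4.$$
The Chernoff bound gives $\Pr[Y<\beta/2]\le e^{-L\beta/8}$, so
$$\mathbb E[gY]\ge(\beta/2)(u-e^{-L\beta/8}).$$
Together these imply $e^{-L\beta/8}\ge u/2$. ∎

A *$j$-selector* for $\mathcal F$ is a randomized map from tuples $T=(x_1,\dots,x_j)$ to sets $I(T)\subseteq[j]$, such that the points $(x_i)_{i\in I(T)}$ are distinct and shattered by $\mathcal F$. We require it to commute in distribution with permutations of the tuple. This can always be arranged by permuting the input at random. Its *profile* is the function
$$u(x)=\Pr[1\in I(x,x_2,\dots,x_j)],\qquad(x_2,\dots,x_j)\sim\mu^{j-1}.$$

Profiles form a convex set, because selectors can be mixed. Moreover, $j\langle u,\mathbf 1_A\rangle_\mu$ is the expected number of selected points in $A$. The sets shattered by $\mathbf 1_A\mathcal F$ are the subsets of $A$ shattered by $\mathcal F$, so
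$$V_{\mathbf 1_A\mathcal F}(j)=j\sup_u\langle u,\mathbf 1_A\rangle_\mu.\tag{1}$$

The next lemma is the only place where the mutual dimension is used.

**Lemma 7.** Fix $s\in\{0,1\}^r$. For each $a\in[r]$, let $u_a$ be the profile of a $j_{s_a}$-selector for $\mathcal F_a$. Then $Z(x)=\min_au_a(x)/\theta_{s_a}$ satisfies $\mathbb E_\mu Z\le1+2\cdot4^r$.

*Proof.* Let $z$ be the number of zeros in $s$, and put $\omega=k/q^{\min\{z,2\}}$. This is a positive integer, at most every $j_{s_a}$, and
$$\omega\prod_a\theta_{s_a}=\omega\varepsilon^rq^z\ge m.\tag{2}$$

Draw samples $T_a\sim\mu^{j_{s_a}}$ that share their first $\omega$ points and are otherwise independent. Run the selectors independently. The indices in $[\omega]$ chosen by all selectors give a commonly shattered set, so there are at most $m$ of them.

Let $g_{a,x}$ be the probability that selector $a$ chooses index $1$ when $x_1=x$, as a function of the other points of $T_a$. It is symmetric and has mean $u_a(x)$. Let $\bar g_{a,x}$ be its conditional expectation given $O=(x_2,\dots,x_\omega)$. By symmetry and conditional independence,
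$$m\ge\omega\,\mathbb E_{x\sim\mu}\mathbb E_O\prod_a\bar g_{a,x}(O).\tag{3}$$

Fix $x$ with $Z(x)\ge1$, so that $u_a(x)\ge\theta_{s_a}\ge\varepsilon$ for all $a$. We claim that
$$\mathbb E_O\prod_a\bar g_{a,x}(O)\ge\tfrac12\,4^{-r}\prod_au_a(x).\tag{4}$$
Call $O$ *bad for $a$* if $\bar g_{a,x}(O)<u_a(x)/4$. Whenever $L\omega\le j_{s_a}$, we also have $L(\omega-1)\le j_{s_a}-1$. Lemma 6 then bounds the probability that $O$ is bad for $a$ by $\ell/(2rL)$.

If $z\ne1$, we can take $L=\ell$ for every $a$. With probability at least $1/2$ the tuple $O$ is bad for no $a$, which gives (4).

If $z=1$, say $s_1=0$, we can take $L=q\ell$ for every $a\ge2$. The probability that $O$ is bad for some $a\ge2$ is then at most $1/(2q)\le u_1(x)/2$. Since $\bar g_{1,x}\le1$, its integral over the remaining tuples is at least $u_1(x)/2$. This again gives (4).

Combining (2)–(4), we get $\mathbb E_\mu[Z^r\mathbf 1_{Z\ge1}]\le2\cdot4^r$, and the lemma follows. ∎

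**Lemma 8.** There is a partition $A_1,\dots,A_r$ of $X$ such that
$$V_{\mathbf 1_{A_a}\mathcal F_a}(j_s)\le K_r\theta_sj_s\qquad\text{for all }a\in[r]\text{ and }s\in\{0,1\},$$
where $K_r=r2^{r+1}(1+2\cdot4^r)$.

*Proof.* Consider the following game. The minimizer chooses functions $\lambda_1,\dots,\lambda_r\ge0$ on $X$ that sum to $1$. The maximizer chooses, for every $a$, profiles $u_{a,0}$ and $u_{a,1}$ of a $j_0$-selector and a $j_1$-selector for $\mathcal F_a$. The payoff is
$$\sum_a\big\langle\lambda_a,\;u_{a,0}/\theta_0+u_{a,1}/\theta_1\big\rangle_\mu.$$
Both strategy sets are convex, and the payoff is affine in each strategy. The minimizer's set is compact in the product topology, and the payoff is continuous on it because $\mu$ is discrete. The minimax theorem (Fan, 1953) therefore applies.

Against fixed profiles, the minimizer achieves
$$\mathbb E_\mu\min_a\Big(\frac{u_{a,0}}{\theta_0}+\frac{u_{a,1}}{\theta_1}\Big)\le2\sum_{s\in\{0,1\}^r}\mathbb E_\mu\min_a\frac{u_{a,s_a}}{\theta_{s_a}}\le\frac{K_r}r,$$
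by Lemma 7. So one choice of $\lambda$ has payoff at most $K_r/r$ against all profiles. Put each $x$ in a part $A_a$ for which $\lambda_a(x)$ is largest. Then $\mathbf 1_{A_a}\le r\lambda_a$, and (1) completes the proof. ∎

### 3.2 Upper Bound: From Shattering to Uniform Convergence

We now fix a set $F\subseteq[-1,1]^n$. For $J\subseteq[n]$, let $\mathsf{sh}(J)$ be the size of the largest subset of $J$ shattered by $F$. Let $v(j)$ be the mean of $\mathsf{sh}(J)$ over all $J$ of size $j$. Intersecting a largest shattered set with a random $J$ shows that $v(n)/n\le v(j)/j$.

**Lemma 9.** If $K\ge1$, $v(j_0)\le K\varepsilon^2n$ and $v(j_1)\le K\varepsilon j_1$, then $\mathsf R(F)=O(K\varepsilon)$, with an absolute implied constant.

We prove this using a helper lemma on packing numbers. Let $C_0=\max\{96C_1,2/c_1\}$.

**Lemma 10.** Let $v\ge\max\{1,v(j)\}$ and $C_0\ell\max\{\varepsilon,v/j\}\le t<2$. Then $\ln M(F,t)\le C_0v\ln(4/t)$.

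*Proof.* Put $h=2C_1v\ln(4/t)$. Then $h>2$, and $jt\ge48h$ because $\ln(4/t)\le\ell$.

Suppose $F$ has a $t$-separated subset of size $\lfloor e^h\rfloor+1\le2e^h$. Choose $J$ uniformly among the sets of size $j$. The Chernoff bound remains valid without replacement (Hoeffding, 1963), so a given pair has normalized distance at most $t/2$ on $J$ with probability at most $e^{-jt/16}$. The probability that this happens to some pair is at most $2e^{2h}e^{-3h}<1/2$. Also, $\mathsf{sh}(J)\le2v$ with probability at least $1/2$.

Some $J$ therefore has both $M(F|_J,t/2)>e^h$ and $\mathsf{sh}(J)\le2v$. Since $c_1t/2\ge\varepsilon$, this contradicts Lemma 3. ∎

*Proof of Lemma 9.* Set
$$t_0=C_0K\ell/q,\qquad t_1=C_0K\ell\varepsilon,\qquad w=\ell^{-2}.$$
Let $\mathcal N$ be a $t_1$-net of $F$, and let $\pi f$ be a nearest point to $f$ in $\mathcal N$. Lemma 10, together with $M(F,t)=1$ for $t\ge2$, gives
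$$\ln M(F,t)\le C_0K\varepsilon^2n\ln(4/t)\ \text{ for }t_0\le t<2,\qquad\ln|\mathcal N|\le C_0K\ell^2\varepsilon^2n.\tag{5}$$

Let $\mathrm{cl}(y)$ be the nearest point to $y$ in $[-w,w]$. Let $\phi(y)$ be $y-\mathrm{cl}(y)$, rounded toward zero to a multiple of $2\varepsilon$. Applying these maps coordinatewise, define
$$G=\{\mathrm{cl}(f-\pi f):f\in F\},\qquad B=\{\phi(f-\pi f):f\in F\}.$$
Since $|y-\mathrm{cl}(y)-\phi(y)|\le2\varepsilon$,
$$\mathsf R(F)\le\mathsf R(\mathcal N)+\mathsf R(G)+\mathsf R(B)+2\varepsilon.$$
We bound the three complexities in turn.

**The net.** Take nets of $F$ at scales $t_0,2t_0,4t_0,\dots$, stopping at the first scale that is at least $2$, where the net is a single point. Link each point of $\mathcal N$ to a nearest point of the first net, and each point of each net to a nearest point of the next. A link of $\|\cdot\|_1$-length at most $t$ has $\|\cdot\|_2^2\le2t$. By (5) and Lemma 1(3),
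$$\mathsf R(\mathcal N)\le O\Big(\sqrt{t_0K\ell^2\varepsilon^2}\Big)+O\big(\sqrt K\varepsilon\big)\sum_{\substack{t=2^it_0<2\\ i\ge0}}\sqrt{t\ln(4/t)}=O(K\varepsilon).$$
Here we used $\ell^3\le q$ and the fact that the sum is bounded by an absolute constant.

**The small coordinates.** Every $g\in G$ has $\|g\|_2^2\le wt_1$. Since $v(n)\le K\varepsilon n$, Lemma 3 gives $\ln M(F,C_0\varepsilon)=O(K\ell\varepsilon n)$.

Group the vectors $f\in F$ according to $\pi f$ and their nearest point in a $C_0\varepsilon$-net. The image of each group in $G$ has diameter at most $2C_0\varepsilon$. By (5), the logarithm of the number of groups is $O(K\ell\varepsilon n)$. Lemma 1(3) gives
$$\mathsf R(G)\le2C_0\varepsilon+O\big(\sqrt{wt_1K\ell\varepsilon}\big)=O(K\varepsilon).$$

**The large coordinates.** Fix $h\in\mathcal N$ and let $B_h=\{\phi(f-h):\pi f=h\}$. Its vectors have at most $nt_1/w$ nonzero coordinates. They take values in $\Gamma=2\varepsilon\mathbb Z\cap[-2,2]$, where $|\Gamma|\le3/\varepsilon$. We show that each $b\in B_h$ can be approximately recovered from a few coordinates, using the identity
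$$b_i=-2+2\varepsilon\sum_{\tau\in\Gamma}\mathbf 1[b_i>\tau].\tag{6}$$

For $\tau\in\Gamma$ and $J\subseteq[n]$, let
$$H_{\tau,J}=\big\{(\mathbf 1[b_i>\tau])_{i\in J}:\ b\in B_h,\ b_i\ne\tau\text{ for all }i\in J\big\}.$$
The map $\phi$ is nondecreasing, and $\phi^{-1}(\tau)$ is an interval of length at least $2\varepsilon$. So a set shattered by $H_{\tau,J}$ is $\varepsilon$-shattered by $F$, with threshold at $i$ equal to $h_i$ plus the midpoint of that interval. Hence $H_{\tau,J}$ has VC dimension at most $\mathsf{sh}(J)$. Fix a rule from Lemma 4 for each of these classes, extended arbitrarily to all inputs.

Given $T\subseteq[n]$ and the restriction $b_T$, define an estimate $\hat b^T$ as follows. On $T$ it equals $b$. For $i\notin T$, guess each bit $\mathbf 1[b_i>\tau]$ by the rule for $H_{\tau,J}$ with $J=\{i\}\cup\{l\in T:b_l\ne\tau\}$, and insert the guesses into (6).

Fix $U$ of size $j_1$, and estimate each $i\in U$ from $T=U\setminus\{i\}$. For a given $\tau$, all indices with $b_i\ne\tau$ use the same set $J=\{l\in U:b_l\ne\tau\}$, and the true pattern on $J$ belongs to $H_{\tau,J}$. These indices therefore make at most $\mathsf{sh}(U)$ wrong guesses in total. Each index has $b_i=\tau$ for only one $\tau$. Thus
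$$\sum_{i\in U}\big|b_i-\hat b_i^{U\setminus\{i\}}\big|\le2\varepsilon\big(j_1+|\Gamma|\,\mathsf{sh}(U)\big)\le2\varepsilon j_1+6\,\mathsf{sh}(U).$$
Averaging over $U$, a uniformly random $T$ of size $j_1-1$ satisfies $\mathbb E\|b-\hat b^T\|_1\le8K\varepsilon$.

Call $T$ *good for $b$* if $\|b-\hat b^T\|_1\le32K\varepsilon$ and $b_T$ has at most $\kappa=4j_1t_1/w$ nonzero coordinates. By Markov's inequality, this has probability at least $1/2$. So for any $64K\varepsilon$-separated subset of $B_h$, some $T$ is good for at least half of its members. These members have distinct restrictions to $T$, since equal restrictions give equal estimates. As $\kappa\ge\varepsilon j_1$, the number of possible restrictions is at most
$$(3/\varepsilon)^\kappa\sum_{i\le\kappa}\binom{j_1}i\le(3/\varepsilon^2)^\kappa(1+\varepsilon)^{j_1}\le(3e/\varepsilon^2)^\kappa\le e^{\kappa\ell}.$$

It follows that $\ln M(B_h,64K\varepsilon)=O(K\ell^5\varepsilon^2n)$. By (5), the same bound holds for the logarithm of the size of a $64K\varepsilon$-covering of $B=\bigcup_hB_h$. Every $b\in B$ has $\|b\|_2^2\le2t_1$, so Lemma 1(3) gives
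$$\mathsf R(B)\le64K\varepsilon+O\big(K\varepsilon\sqrt{\ell^6\varepsilon}\big)=O(K\varepsilon).\qquad∎$$

We can now finish the upper bound.

*Proof of the upper bound in Theorem 5.* Let $n$ and $\gamma$ be arbitrary. Put $\eta=\max\{\gamma,(m/n)^{1/(r+1)}\}$ and $q=\lfloor\eta^{-1/2}\rfloor$. If $q<q_0(r)$, the bound holds because split complexity never exceeds $1$.

Otherwise $\varepsilon=q^{-2}$ lies in $[\eta,4\eta]$. The mutual dimension at scale $\varepsilon$ is at most $m$, and $n'=m/\varepsilon^{r+1}\le n$. Take the partition of Lemma 8. For $S\sim\mu^{n'}$, apply Lemma 9 to $F=(\mathbf 1_{A_a}\mathcal F_a)|_S$ with
$$K=1+\frac{v(j_0)}{\theta_0j_0}+\frac{v(j_1)}{\theta_1j_1}.$$
Since $\mathbb E_S\,v(j)=V_{\mathbf 1_{A_a}\mathcal F_a}(j)$, we have $\mathbb E_SK\le1+2K_r$. Therefore
$$\mathsf R_{\mu,n}(\mathbf 1_{A_a}\mathcal F_a)\le\mathsf R_{\mu,n'}(\mathbf 1_{A_a}\mathcal F_a)=O(K_r\eta).$$
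Summing over $a$ proves the bound. ∎

### 3.3 Lower Bound

We begin with the contribution of a single shattered set.

**Lemma 11.** Suppose $Y\subseteq A$ is $\gamma$-shattered by $\mathcal F$, and each point of $Y$ has mass at most $1/n$. Then $\mathsf R_{\mu,n}(\mathbf 1_A\mathcal F)\ge\gamma\mu(Y)/e$.

*Proof.* By Lemma 1(2), we may discard all sample points except those that lie in $Y$ and occur exactly once. The remaining points are shattered, so each contributes at least $\gamma/n$. Their expected number is at least $n\mu(Y)(1-1/n)^{n-1}\ge n\mu(Y)/e$. ∎

Taking every class to be $[-\gamma/2,\gamma/2]^X$, with $\gamma\le1$ and $\mu$ uniform on $n$ points, shows that the term $\gamma$ in Theorem 5 is necessary. For the other term, we combine one class of moderate dimension with classes that are unrestricted on small sets.

*Proof of the lower bound in Theorem 5.* Let $\mu$ be uniform on $X=[L]^{r-1}\times[m]\times[N]$, where $N\ge n$. A *cell* is obtained by fixing all coordinates but the last, so there are $mL^{r-1}$ cells.

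Let $\mathcal F_1$ consist of the indicators of unions of cells. For $a\ge2$, let $\mathcal F_a$ consist of the indicators of sets on which coordinate $a-1$ is constant. A set is shattered by all the classes exactly when its first $r-1$ coordinates are constant and it has at most one point in each cell. The mutual dimension is therefore $m$.

Fix a partition. For $a\ge2$, the class $\mathcal F_a$ $\frac12$-shatters a subset of $A_a$ of mass at least $\mu(A_a)/L$. By Lemma 11,
$$\mathsf R_{\mu,n}(\mathbf 1_{A_a}\mathcal F_a)\ge\frac{\mu(A_a)}{2eL}.\tag{7}$$

For a cell $c$, let $w_c=\mu(c\cap A_1)$ and $W_c=\sum_i\sigma_i\mathbf 1[x_i\in c\cap A_1]$. We have $\mathbb EW_c^2=nw_c$ and $\mathbb EW_c^4\le nw_c+3(nw_c)^2$. Hölder's inequality gives $\mathbb E|W_c|\ge nw_c/\sqrt{1+3nw_c}$. Hence
$$\mathsf R_{\mu,n}(\mathbf 1_{A_1}\mathcal F_1)=\frac1{2n}\sum_c\mathbb E|W_c|\ge\frac{\mu(A_1)}{2\sqrt{1+3n/(mL^{r-1})}}.\tag{8}$$

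Choose $L=\lceil(n/m)^{1/(r+1)}\rceil$. Then (8) is at least $\mu(A_1)/(4L)$. The sum over all parts is thus at least $1/(2eL)\ge(m/n)^{1/(r+1)}/(4e)$, and $4e<11$. ∎

**Remark 12.** The partition has to depend on both $n$ and $\mu$. Take $r=2$, $m=1$ and $N\ge L^6$ above. If $\mu(A_1)\ge1/2$, then (8) is at least $1/8$ at $n=L$. Otherwise (7) is at least $1/(4eL)$ at $n=L^6$. For large $L$, no partition achieves $O(n^{-1/3})$ at both sample sizes.

Next, take infinitely many infinite cells. Either $A_1$ meets infinitely many cells or $A_2$ contains a whole cell. For every partition, one of the restricted classes therefore has infinite VC dimension.

## 4 Splitting Characterizes Distribution-Free OI

We now answer the question of Section 1.1. The equivalence of the first two items below is due to Hu and Peale (2023).

**Theorem 13.** For $\mathcal P\subseteq[0,1]^X$ and $\mathcal D\subseteq[-1,1]^X$, the following are equivalent.

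1. $\mathsf{SAMP}(\mathcal P,\mathcal D,\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta\in(0,1)$.
2. $\mathsf{fat}_{\mathcal P,\mathcal D}(\gamma)<\infty$ for all $\gamma>0$.
3. $\sup_\mu\mathsf{split}_{\mu,n}(\mathcal P,\mathcal D)\to0$ as $n\to\infty$.
4. For all $\varepsilon,\delta\in(0,1)$, some learner with a fixed finite sample size outputs a set $A$ and a predictor $p$ with the following guarantee. For every $\mu$ and every $p^*\in[0,1]^X$, with probability at least $1-\delta$,
$$\mathrm{adv}_{\mu,\mathbf 1_{X\setminus A}\mathcal D}(p,p^*)\le\varepsilon,\qquad\text{and}\qquad\mathbb E_\mu\big[\mathbf 1_A|p-p^*|\big]\le\varepsilon\ \text{ if }p^*\in\mathcal P.$$

### 4.1 Learning the Split

The split depends on $\mu$, which the learner does not know. The next theorem removes this obstacle for arbitrary classes. For $\lambda\in[0,1]^X$, write
$$\Psi_\mu(\lambda)=\mathsf R_{\mu,n}(\lambda\mathcal P)+\mathsf R_{\mu,n}((1-\lambda)\mathcal D).$$

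**Theorem 14.** For every $n$ and $\eta\in(0,1)$, there is an algorithm that takes $O(n/\eta^3)$ unlabeled points from an unknown $\mu$ and outputs $A\subseteq X$ with
$$\mathbb E\,\Psi_\mu(\mathbf 1_A)\le2\,\mathsf{split}_{\mu,n}(\mathcal P,\mathcal D)+\eta.$$

*Proof.* Consider a tuple $U=(x_i)$ of at least $n$ points, and weights $\lambda\in[0,1]^{|U|}$. For a set $J$ of $n$ indices, put
$$\psi_J(\lambda)=\mathsf R\big(\{(\lambda_ip(x_i))_{i\in J}:p\in\mathcal P\}\big)+\mathsf R\big(\{((1-\lambda_i)d(x_i))_{i\in J}:d\in\mathcal D\}\big).$$
This function is convex, and it is $2$-Lipschitz in the normalized $\ell_1$ norm on $J$. With $\alpha=\eta/4$ and $J$ uniformly random, let $\lambda^U$ be the unique minimizer of
$$Q_U(\lambda)=\mathbb E_J\psi_J(\lambda)+\alpha\|\lambda\|_2^2.$$
By uniqueness, permuting $U$ permutes $\lambda^U$ in the same way.

Let $N=\lceil2560n/\eta^3\rceil$. The algorithm draws $S\sim\mu^{N-1}$, defines $\hat\lambda(x)=\lambda^{(S,x)}_N$, and outputs $A=\{x:\hat\lambda(x)\ge1/2\}$. By Lemma 1(2), $\Psi_\mu(\mathbf 1_A)\le2\Psi_\mu(\hat\lambda)$.

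For the analysis, draw fresh points $y_1,\dots,y_n$. Put $W=(S,y_1,\dots,y_n)$ and $U=(S,y_1)$, and let $T$ index the last $n$ points of $W$. Exchangeability, and comparison with the indicator of any fixed set, give
$$\mathbb E\,\psi_T(\lambda^W)\le\mathbb E\,Q_W(\lambda^W)\le\mathsf{split}_{\mu,n}(\mathcal P,\mathcal D)+\alpha.\tag{9}$$

We next compare $\lambda^W$ with $\lambda^U$. A random $n$-subset of the indices of $W$ becomes a random $n$-subset of $[N]$ if we replace its indices outside $[N]$ by random unused indices in $[N]$. At most $n^2/N$ indices are replaced in expectation, and each replacement changes $\psi$ by at most $4/n$. The regularizers differ by at most $n/N$. Thus, for all $\lambda$,
$$|Q_W(\lambda)-Q_U(\lambda|_{[N]})|\le5n/N.$$

So $\lambda^W|_{[N]}$ minimizes $Q_U$ up to $10n/N$, and strong convexity gives $\alpha\|\lambda^W|_{[N]}-\lambda^U\|_2^2\le10n/N$. The first $N$ points are exchangeable, so
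$$\mathbb E\,|\hat\lambda(y_1)-\lambda^W_N|=\mathbb E\,\|\lambda^U-\lambda^W|_{[N]}\|_1\le\sqrt{10n/(\alpha N)}\le\eta/8.$$
By symmetry, the corresponding bound holds for every $y_i$. The Lipschitz property and (9) now give $\mathbb E\,\Psi_\mu(\hat\lambda)\le\mathsf{split}_{\mu,n}(\mathcal P,\mathcal D)+\eta/2$. ∎

### 4.2 Proof of the Characterization

*Item 1 implies item 2.* Let $Y$ be a non-empty set that is $\gamma$-shattered by both classes, and let $\mu$ be uniform on $Y$. Comparing distinguishers that realize the sign pattern of $p-p'$ and its opposite gives
$$\mathrm{adv}_{\mu,\mathcal D}(p,p')\ge\gamma\,\mathbb E_\mu|p-p'|.$$
Put $s=\mathsf{SAMP}(\mathcal P,\mathcal D,\gamma^2/4,1/2)$. By Lemma 8 of Hu, Peale and Reingold (2022), some $2^{s+1}$ or fewer members of $\mathcal P$ cover $\mathcal P$ to within advantage $\gamma^2/2$. They form a $\gamma/2$-covering in $\ell_1$, so Lemma 1(3) gives
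$$\gamma\le\mathsf R(\mathcal P|_Y)\le\gamma/2+\sqrt{2(s+1)\ln2/|Y|}.$$
Hence $|Y|\le6(s+1)/\gamma^2$.

*Item 2 implies item 3.* This is Theorem 5 with $r=2$.

*Item 3 implies item 4.* Let $\eta=c\delta\varepsilon^3$ for a small absolute constant $c$. Choose $n\ge\eta^{-2}$ so that the split complexity is at most $\eta$ for every $\mu$. Theorem 14 supplies $A$ with $\mathbb E\,\Psi_\mu(\mathbf 1_A)\le3\eta$.

On $A$ we use least squares. With $n$ fresh examples, let $p_1\in\mathcal P$ minimize $\frac1n\sum_i\mathbf 1_A(x_i)(p(x_i)-o_i)^2$ up to $\eta$. If $p^*\in\mathcal P$, symmetrization and contraction give
$$\mathbb E\,\mathbb E_\mu\big[\mathbf 1_A(p_1-p^*)^2\big]\le\eta+4\,\mathbb E\,\mathsf R_{\mu,n}(\mathbf 1_A\mathcal P)\le13\eta.$$
So the $\ell_1$ guarantee fails with probability at most $13\eta/\varepsilon^2$.

Off $A$ we use multiaccuracy boosting (Hébert-Johnson et al., 2018; Kim, Ghorbani and Zou, 2019). Let $\mathcal D'=\mathbf 1_{X\setminus A}\mathcal D$ and start from $p_2\equiv1/2$. In each of at most $\lceil\varepsilon^{-2}\rceil+1$ rounds, draw $n$ fresh examples and look for $d\in\mathcal D'\cup(-\mathcal D')$ with
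$$\frac1n\sum_id(x_i)(o_i-p_2(x_i))>3\varepsilon/4.$$
If there is none, stop. Otherwise add $\varepsilon d/2$ to $p_2$ and truncate to $[0,1]$.

By Lemma 1(1) and (2), the largest deviation of these averages from their means has expectation at most $13\eta$ in each round. Except with probability $O(\eta/\varepsilon^3)$, it is at most $\varepsilon/4$ in all rounds. In that event each update lowers $\mathbb E_\mu(p_2-p^*)^2$ by at least $\varepsilon^2/4$, from an initial value of at most $1/4$. The procedure therefore reaches a round with no update, and then $\mathrm{adv}_{\mu,\mathcal D'}(p_2,p^*)\le\varepsilon$.

The learner outputs $p_1$ on $A$ and $p_2$ elsewhere. For small $c$, its failure probability is at most $\delta$.

*Item 4 implies item 1.* For $p^*\in\mathcal P$, the two guarantees add up to $\mathrm{adv}_{\mu,\mathcal D}(p,p^*)\le2\varepsilon$. ∎

## 5 Separation between Distribution-Free and Distribution-Specific OI

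Under one fixed distribution, two classes can be complex everywhere and still nearly orthogonal. The following example shows that no split accounts for this, whether we measure simplicity by uniform convergence or by metric entropy.

**Lemma 15.** For every $t\ge2$ there are $\mathcal P$, $\mathcal D$ and $\mu$ with the following properties.

1. The constant predictor $1/2$ has advantage $2^{-t-1}$ against every target in $\mathcal P$.
2. $\mathsf{split}_{\mu,n}(\mathcal P,\mathcal D)\ge1/4$ for all $n\le t$.
3. For every $A$, one of $\mathbf 1_A\mathcal P$ and $\mathbf 1_{X\setminus A}\mathcal D$ contains $4^t/8$ functions at pairwise $L_1(\mu)$-distance at least $1/8$.

*Proof.* Let $\mu$ be uniform on $X=\mathbb F_2^t\times\mathbb F_2^t$, and put $\beta(y,z)=(-1)^{y\cdot z}$. With $\chi$ ranging over the characters of $X$, take $\mathcal P=\{(1+\chi)/2\}$ and $\mathcal D=\{\beta\chi\}$. Every Fourier coefficient of $\beta$ has absolute value $2^{-t}$, which proves item 1.

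A sample of size $n\le t$ is linearly independent with probability at least $1/2$. Both classes then $\frac12$-shatter it, so the two empirical Rademacher complexities sum to at least $1/2$ for every split. This proves item 2.

For item 3, let $E\in\{A,X\setminus A\}$ have mass at least $1/2$. By Parseval's identity, at most $4/\mu(E)\le8$ characters satisfy $\langle\mathbf 1_E,\chi\rangle_\mu>\mu(E)/2$. Since
$$\mathbb E_\mu\big[\mathbf 1_E|\chi-\chi'|\big]=\mu(E)-\langle\mathbf 1_E,\chi\chi'\rangle_\mu,$$
each character is at distance less than $1/4$ on $E$ from at most eight characters, including itself. A greedy choice gives $4^t/8$ characters at pairwise distance at least $1/4$ on $E$. Passing to $\mathcal P$ halves these distances, and passing to $\mathcal D$ preserves them. ∎
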